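# Convex Stochastic Dynamic Programs beyond Unit Action Coefficients: An Approximability Dichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract**

Halman, Klabjan, Li, Orlin and Simchi-Levi gave an FPTAS for univariate convex stochastic dynamic programs over the integers in which the action enters the transition with coefficient −1, 0 or 1. We determine how far this restriction can be relaxed when the coefficient of the state is deterministic. If one period may mix two nonzero action coefficients of different absolute values, such as 1 and 2, then approximation within any factor is PSPACE-hard. Every other fixed finite family of coefficient sets admits an FPTAS. When the coefficient in period $t$ is either 0 or $b_t\le B$, the running time of the FPTAS depends on $B$ through a factor $e^{(1+o(1))B}$, and the base $e$ is optimal under the Strong Exponential Time Hypothesis. We also show that single-item inventory control with integer orders, time-varying linear costs and demands, and i.i.d. two-valued proportional yield is PSPACE-hard to approximate.

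## 1 Introduction

**Convex dynamic programs.** Consider a system whose integer state evolves according to

$$I_{t+1}=a_tI_t+Y_tx_t-D_t,\qquad t=1,\dots,T. \tag{1}$$

A controller picks the integer action $x_t$ before the random pair $(Y_t,D_t)$ is drawn, and pays convex costs on the action and on the new state. Borrowing the language of inventory theory, we call $Y_t$ the *yield* and $D_t$ the *demand*. All numbers are written in binary, so the Bellman recursion takes pseudo-polynomial time.

Halman et al. [HKL+08] designed a Fully Polynomial Time Approximation Scheme (FPTAS) for the case $Y_t\in\{-1,0,1\}$. They also gave two reasons for this restriction. Their Example 2.1 shows that a coefficient of 2 can destroy convexity under integer minimization. Their Theorem 8.2 rules out an FPTAS for unrestricted coefficients, unless P = NP.

The proof of that theorem uses the numbers of a Partition instance as the coefficients. It therefore says nothing about small coefficients, which arise when goods come in small batches or when only part of a delivery is usable. These are the subject of this paper.

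**Our results.** We assume nonnegative convex costs and a deterministic coefficient $a_t$. Precise statements are given in Section 3.

1. For any fixed nonzero integers $p,q$ with $|p|\ne|q|$, it is PSPACE-hard to decide whether a program with yields in $\{p,q\}$ has optimal cost zero. In this result, yield and demand may be dependent within a period.
2. Inapproximability also holds for the classical random yield inventory model with integer orders. Here orders are uncapacitated, costs are linear and time-varying, demands are nonnegative, and yields are i.i.d. uniform on $\{2,3\}$ and independent of the demands.
3. If $Y_t\in\{0,b_t,-b_t\}$ for every $t$, there is an approximation scheme whose running time is polynomial in the input size, in $1/\epsilon$ and in $L=\operatorname{lcm}(b_1,\dots,b_T)$. With the first result, this classifies every fixed finite family of yield supports.
4. If $Y_t\in\{0,b_t\}$, the running time is linear in $L$. Under the Strong Exponential Time Hypothesis (SETH), no smaller power of $L$ is possible.

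For example, yields 1 and 2 may alternate over time in any pattern, and an FPTAS exists. If both can occur in the same period, no polynomial time algorithm achieves any approximation ratio, unless P = PSPACE.

**Our approach.** We follow the set of states from which zero cost is achievable. With unit yields this set is an interval. Two yields of different magnitudes allow us to make it, within an exponentially long range, an arithmetic progression with one term missing. We call such a program a *trap*, and show that a single trap suffices to evaluate a quantified Boolean formula. For the matching upper bound, we replace convexity by an exchange inequality that is required only for distant pairs of states. The required distance grows by just $L$ per period.

**Related work.** The framework of [HKL+08] grew out of the inventory FPTAS of [HKM+09]. It was accelerated in [HNO15], and extended to continuous multidimensional actions in [HN19]. The latter paper also proves an oracle lower bound for two-dimensional states. Our lower bounds use one-dimensional states and actions, explicit costs and independent periods. We know of no earlier inapproximability result for (1) with convex costs, interval action sets and bounded yields. For the random yield model see [HG90, YL95, BM99].

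Several of our tools have precedents. Treating chance as an opponent goes back to [Pap85], and PSPACE-hard subset-sum games appear in [Tra06, FJ15]. Players in those games choose between two distant numbers, which a controller with an interval of actions cannot be made to do directly.

Convexity along residue classes is familiar from inventory models with one batch size [GT04, HJ12]. Ligthart [Lig26] recently proved periodic convexity for value functions of separable convex integer programs. Our exchange argument is in the spirit of proximity proofs in integer programming [CGST86]. What it adds is the explicit period $(T+1)L$, despite exponentially many scenarios. Approximating a convex function through an inexact oracle was studied in [Hal15], and we include a short proof of the version we need.

**Organization of the paper.** Sections 2 and 3 give the notation, the model and the main theorems. Section 4 introduces traps. Sections 5 and 6 construct them and prove the lower bounds. Section 7 gives the matching FPTAS. Section 8 shows that the assumption on $a_t$ cannot be dropped, and Section 9 lists open questions. A standard encoding is deferred to the Appendix.

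## 2 Preliminaries

### 2.1 Notation

The interval $[l,u]$ denotes the set of integers between $l$ and $u$. For sets of integers, $Z+d$, $2Z$ and $Z\pm Z'$ denote translation, dilation by 2, and the set of all pairwise sums or differences. A function on an interval is *convex* if its successive differences are nondecreasing.

Following [HKM+09], $\tilde\varphi$ is a *$K$-approximation* of a nonnegative function or number $\varphi$ if $\varphi\le\tilde\varphi\le K\varphi$. This relation is preserved by nonnegative linear combinations and by minimization. We write $\nu$ for the binary input size.

### 2.2 Known results

We use the following facts.

- **(F1)** Deciding the truth of a quantified Boolean formula is PSPACE-complete [SM73].
- **(F2)** Under SETH, for every $\delta>0$ there is $\delta'>0$ such that Subset Sum with $m$ items and target $\tau$ cannot be solved in time $O(\tau^{1-\delta}2^{\delta' m})$ [ABHS22]. In particular, time $\tau^{1-\delta}\operatorname{poly}(m)$ is impossible.
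- **(F3)** $\operatorname{lcm}(1,\dots,B)=e^{(1+o(1))B}$. This is a form of the prime number theorem.
- **(F4)** A range tree on $m$ weighted points in three dimensions can be built with $m\operatorname{polylog}m$ operations. It returns the minimum weight in an axis-parallel box with $\operatorname{polylog}m$ operations [BCKO08].

## 3 Model statement

An instance consists of a horizon $T$, an initial state $I_1$, and data satisfying the following conditions.

**Condition 1.** *Each state space $\mathcal S_t$ is a finite interval. Each action set $\mathcal A_t(I)$, $I\in\mathcal S_t$, is finite and nonempty. The feasible pairs $(I,x)$ of period $t$ are the integer points obeying given lower and upper bounds on $I$, $x$, $x+I$ and $x-I$. Transition (1) maps feasible pairs into $\mathcal S_{t+1}$.*

**Condition 2.** *Each $a_t$ is a given integer. Each $(Y_t,D_t)$ is a random pair of integers, given as a list of outcomes with positive rational probabilities. Pairs of different periods are independent.*

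**Condition 3.** *Period $t$ costs $c_t(x_t)+h_t(I_{t+1})$. The functions $c_t,h_t$ are convex and can be evaluated in polynomial time. Their values are nonnegative integers of polynomial length.*

The optimal expected cost is $z_1(I_1)$, where $z_{T+1}=0$ and

$$v_t=h_t+z_{t+1},\qquad z_t(I)=\min_{x\in\mathcal A_t(I)}\big\{c_t(x)+E\,v_t(a_tI+Y_tx-D_t)\big\}. \tag{2}$$

When all yields lie in $\{-1,0,1\}$, this is a convex DP in the sense of Condition 3(i) of [HKL+08]. Our first theorem is the general lower bound.

**Theorem 3.1 (Two magnitudes).** *Fix nonzero integers $p,q$ with $|p|\neq|q|$. Deciding whether $z_1(I_1)=0$ is PSPACE-hard for programs with $Y_t\in\{p,q\}$ for all $t$. This holds even if $a_t=1$, $c_t=0$, each $h_t$ is zero or the distance to an interval, the action sets do not depend on the state, and each period has at most three outcomes, all equally likely.*

A $K$-approximation of the optimal cost, for any $K$, reveals whether that cost is zero. The value zero is not essential. A positive optimum in these instances is at least $3^{-T}$, so by scaling the costs and adding a constant we can make the optimum either 1 or larger than any number given in binary.

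The *random yield inventory problem* has dynamics $I_{t+1}=I_t+Y_tx_t-D_t$, and $x_t$ may be any nonnegative integer. Each period has its own nonnegative integer unit costs for ordering, holding and backlogging. Demands are nonnegative, and all yields and demands are mutually independent.

**Theorem 3.2 (Random yield inventory).** *There is a constant $\gamma>0$ such that computing a $2^{\nu^\gamma}$-approximation of the optimal cost of the random yield inventory problem is PSPACE-hard. This holds even if every yield is uniform on $\{2,3\}$ and every demand is uniform on at most two values.*

We say that a program has *batch sizes* $b_1,\dots,b_T\ge1$ if $Y_t\in\{0,b_t,-b_t\}$ for every $t$. We then write $L=\operatorname{lcm}(b_1,\dots,b_T)$ and $B=\max_t b_t$.

**Theorem 3.3 (One magnitude per period).** *For a program satisfying Conditions 1–3 with batch sizes $b_1,\dots,b_T$, and for $0<\epsilon\le1$, a $(1+\epsilon)$-approximation of $z_1(I_1)$ can be computed deterministically in time $L^2\operatorname{poly}(\nu,1/\epsilon)$. If no $Y_t$ takes both a positive and a negative value, the time is $L\operatorname{poly}(\nu,1/\epsilon)\le e^{(1+o(1))B}\operatorname{poly}(\nu,1/\epsilon)$.*

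**Theorem 3.4 (Optimal dependence on batch sizes).** *Assume SETH and fix $0<\delta<1$. For programs with $a_t=1$ and $Y_t\in\{0,b_t\}$, no algorithm decides whether $z_1(I_1)=0$ in time $L^{1-\delta}\operatorname{poly}(\nu)$, or in time $e^{(1-\delta)B}\operatorname{poly}(\nu)$.*

Theorems 3.1 and 3.3 together give the dichotomy.

**Corollary 3.5.** *Fix a finite family $\mathcal Y$ of finite sets of integers. Consider the programs satisfying Conditions 1–3 in which the support of each $Y_t$ is contained in a member of $\mathcal Y$. If some member contains two nonzero integers of different absolute values, then approximation within any factor is PSPACE-hard. Otherwise there is an FPTAS.*

## 4 Zero sets and traps

### 4.1 Zero sets

We build programs backwards, by prepending periods. During a construction we let the state range over $\mathbb Z$. If the action sets are finite, the reachable states of the finished program have polynomial length, and finite state spaces satisfying Condition 1 can be supplied at the end.

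The *zero set* of a program is the set of initial states with optimal cost zero. The empty program has zero set $\mathbb Z$. Suppose we prepend a period with action set $\mathcal A$ and costs $c,h$ to a program with zero set $Z$. Since costs are nonnegative, the new zero set is

$$\{I:\ \text{some }x\in\mathcal A\text{ has }c(x)=0\text{ and leads only to states }I'\in Z\text{ with }h(I')=0\}. \tag{3}$$

In Sections 4–6 we always have $a_t=1$.

**Definition 4.1.** *A program with zero set $Z$ is a* trap *with centre $\sigma$, spacing $g\ne0$ and radius $M$ if $\sigma\notin Z$ and $\sigma+gj\in Z$ for all integers $j$ with $0<|j|\le M$.*

### 4.2 From traps to quantified formulas

We need a standard form of the reduction to Subset Sum, proved in the Appendix.

**Proposition 4.2.** *Given a Boolean circuit that recognizes a set $\mathcal B\subseteq[0,2^k-1]$ from binary expansions, one can compute in polynomial time nonnegative integers $\alpha_1,\dots,\alpha_m,\tau$ with the following property. An integer $N\in[0,2^k-1]$ lies in $\mathcal B$ if and only if $N+\tau=\sum_{j\in J}\alpha_j$ for some $J\subseteq[1,m]$.*

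Let $\Psi=Q_1\xi_1\cdots Q_n\xi_n\,\psi$ be a quantified Boolean formula, and let $\Gamma\ge1$ be a power of two. Put $\beta=16\Gamma$ and $\lambda_i=\beta^{n-i}$ for $0\le i\le n$.

We read truth values from digits $e_1,\dots,e_n$ as follows. An existential variable $\xi_i$ is true when $e_i\neq0$. A universal variable $\xi_i$ is true when $e_i$ is odd. An integer $N=\sum_{i=1}^n e_i\lambda_i\in[0,\beta^n-1]$, written in base $\beta$, is *good* if all its digits are at most 3 and the assignment they define satisfies $\psi$.

Apply Proposition 4.2 to the integers in $[0,\beta^n-1]$ that are not good, and set

$$M=\beta^n+\tau+\sum_{j=1}^m\alpha_j .$$

This takes time polynomial in $|\Psi|$ and $\log\Gamma$.

Now suppose we have a trap with centre $\sigma$, spacing $g$, radius $M$ and zero set $Z$. We precede it with $n+m$ periods, called the *front end*.

- In period $i\le n$ with $\xi_i$ existential, the demand is 0.
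- In period $i\le n$ with $\xi_i$ universal, the demand is uniform on $\{0,g\lambda_i\}$.
- In period $n+j$, the demand is uniform on $\{0,g\alpha_j\}$.

The front end has no state costs. Its yields are either identically $g$, or uniform on $\{g,3g/2\}$ and independent of the demands. The initial state is

$$I_1=\sigma+g\Big(\tau+\sum_{\xi_i\text{ universal}}\lambda_i\Big).$$

A policy for the front end is *moderate* if it always chooses $x_i\in[0,2\Gamma\lambda_i]$ in existential periods, and action 0 in all other periods.

**Proposition 4.3 (Simulation).**

1. *If $\Psi$ is true, some moderate policy with $x_i\in\{0,2\lambda_i\}$ in existential periods ends the front end in $Z$ with probability one.*
2. *If $\Psi$ is false, every moderate policy ends the front end outside $Z$ with positive probability.*

*Proof.* Define the *increment* of period $i\le n$ to be $Y_ix_i/g$ if $\xi_i$ is existential, and $\lambda_i-D_i/g$ if it is universal. Let $N_i$ be the sum of the first $i$ increments. Under a moderate policy, the front end terminates in state

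$$\sigma+g\Big(N_n+\tau-\sum_{j\in J}\alpha_j\Big), \tag{4}$$

where $J$ is determined by the last $m$ demands. Every $J\subseteq[1,m]$ can occur.

Suppose $\Psi$ is true. The controller reads an increment of $\lambda_i$ in a universal period as "true" and an increment of 0 as "false". It follows a winning existential strategy, playing $2\lambda_i$ for "true" and 0 for "false". Each increment is then $e_i\lambda_i$ with $e_i\in[0,3]$, and these digits define the assignment that was played. So $N_n$ is good. The integer multiplying $g$ in (4) is therefore nonzero, and its absolute value is at most $M$. Hence (4) lies in $Z$.

Suppose $\Psi$ is false, and fix a moderate policy. We construct a scenario in which every yield equals $g$. The increment of period $j$ is then an integer in $[0,2\Gamma\lambda_j]$. Since $\beta-1\ge15\Gamma$,

$$0\le N_n-N_i<\frac{2\Gamma\lambda_i}{\beta-1}<\frac{\lambda_i}{5},\qquad 0\le i\le n. \tag{5}$$

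In particular, $N_n\in[0,\beta^n-1]$.

At the end of period $i$, let $r_i=\lfloor N_i/\lambda_i+1/2\rfloor$, and read the value of $\xi_i$ from the digit $\hat e_i=r_i\bmod\beta$. In a universal period, the two possible demands give consecutive values of $r_i$. As $\beta$ is even, they give both truth values. We can therefore select the demands according to a winning universal strategy. The digits $\hat e_1,\dots,\hat e_n$ then falsify $\psi$.

We claim that $N_n$ is not good. This is clear if one of its digits $e_i$ exceeds 3. Otherwise, the fractional part of $N_n/\lambda_i$ is less than $3/(\beta-1)\le1/5$. Together with (5), this gives

$$\big|N_i/\lambda_i-\lfloor N_n/\lambda_i\rfloor\big|<1/5 .$$

Thus $r_i=\lfloor N_n/\lambda_i\rfloor$ and $\hat e_i=e_i$ for every $i$. So the digits of $N_n$ falsify $\psi$, which proves the claim. By Proposition 4.2, some $J$ makes (4) equal to $\sigma\notin Z$. □

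It remains to construct traps of radius $M$ in time polynomial in $\log M$.

## 5 Lower bounds for convex DP

Let $p,q$ be integers with $|p|<|q|$, and let $H\ge1$. Here $p$ may be zero. A *$(p,q,H)$-divider* is a period with action set $[-H,H]$, no action cost, and state cost equal to the distance from $[-H,H]$. Its pair $(Y,D)$ is uniform on

$$(q,H),\qquad(q,-H),\qquad(p,0).$$

**Proposition 5.1.** *Prepend a $(p,q,H)$-divider to a program whose zero set $Z$ contains $H$ and $-H$. Let $I$ satisfy $|I|\le H$ and $|(q-p)I/q|\le H$. Then $I$ lies in the new zero set if and only if $q$ divides $I$ and $(q-p)I/q\in Z$.*

*Proof.* The first two outcomes lead to $I+qx-H$ and $I+qx+H$. Both lie in $[-H,H]$ exactly when $I+qx=0$. A feasible action with this property exists exactly when $q$ divides $I$. For that action, the three possible next states are $-H$, $H$ and $(q-p)I/q$. The claim follows from (3). □

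*Proof of Theorem 3.1.* Assume $|p|<|q|$. We may also assume $\gcd(p,q)=1$. Indeed, multiplying the initial state, the yields, the demands and the endpoints of the cost intervals by a positive integer does not change whether the optimum is zero.

Given $\Psi$, take $\Gamma=1$ and compute $M$ as in Section 4.2. Let $r=|q|\ge2$, and let $\mu=r^k$ be the least power of $r$ exceeding $M$. Put $H_j=2^{k-j+1}|p|\mu$ for $0\le j\le k$. Start from the empty program, with zero set $Z_0=\mathbb Z$. For $j=1,\dots,k$, prepend a $(p,q,H_{j-1})$-divider, and call the resulting zero set $Z_j$. We claim that

$$\text{for } |I|\le H_j:\qquad I\in Z_j\iff r^j\mid I. \tag{6}$$

This is trivial for $j=0$. Assume it for $j-1$. Then $\pm H_{j-1}\in Z_{j-1}$, because $\mu$ divides $H_{j-1}$. For $|I|\le H_j$ we have $|(q-p)I/q|\le2|I|\le H_{j-1}$. By Proposition 5.1, $I\in Z_j$ exactly when $q\mid I$ and $r^{j-1}\mid(q-p)I/q$. Since $q-p$ is coprime to $r$, this is equivalent to $r^j\mid I$.

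Prepend one more period, with yield $p$, demand 0, no costs, and action set $[1,\mu-1]$. From a state $pj$ with $|j|\le M$, the next state $p(j+x)$ has absolute value at most $H_k$. By (6), it lies in $Z_k$ exactly when $\mu\mid j+x$. Such an action $x$ exists exactly when $j\ne0$. We have built a trap with centre 0, spacing $p$ and radius $M$.

Finally, attach the front end with yield $p$ and no action costs, choosing its action sets so that exactly the moderate policies are feasible. By Proposition 4.3, the optimal cost is zero if and only if $\Psi$ is true. The construction takes polynomial time, so (F1) completes the proof. □

With $p=0$, a divider tests divisibility and passes the state on unchanged. This gives the quantitative lower bound.

*Proof of Theorem 3.4.* Take a Subset Sum instance with target $\tau$ and items $\alpha_1,\dots,\alpha_m\in[1,\tau]$. Let $B$ be minimal such that $L=\operatorname{lcm}(1,\dots,B)>m\tau$. Then $L\le Bm\tau$. By (F3), both $L$ and $e^B$ are $(m\tau)^{1+o(1)}$.

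Starting from the empty program, prepend a $(0,q,2L)$-divider for each $q=2,\dots,B$. By Proposition 5.1 and induction, a state in $[-2L,2L]$ lies in the zero set exactly when it is divisible by every $q$ used so far. In particular, $\pm2L$ always lie in it. At the end, the condition is divisibility by $L$.

Prepend a cost-free period with yield 1, demand 0 and action set $[1,L-1]$. A state $I$ with $|I|<L$ is now in the zero set exactly when $I\ne0$.

Finally, prepend $m$ cost-free periods with yield 1, action set $\{0\}$, and demands uniform on $\{0,\alpha_j\}$. Set $I_1=\tau$. These periods end in a state $\tau-\sum_{j\in J}\alpha_j$, whose absolute value is less than $L$. So the optimum is zero exactly when the Subset Sum instance has no solution.

The program has size $\operatorname{poly}(m,\log\tau)$, its largest batch size is $B$, and the least common multiple of its batch sizes is $L$. Either of the two running times would solve Subset Sum in time $\tau^{1-\delta/2}\operatorname{poly}(m)$, contrary to (F2). □

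## 6 The random yield inventory problem

Dividers use dependence between yield and demand, as well as negative actions and demands. None of these is available in Theorem 3.2, so we need a different trap. Throughout this section, every yield is uniform on $\{2,3\}$ and every action set consists of all nonnegative integers. Minima are attained, since all expected costs are nonnegative multiples of $4^{-T}$.

### 6.1 Calculus of zero sets

**Proposition 6.1.** *Each of the following operations on zero sets can be performed by prepending inventory periods whose unit costs lie in $\{0,1\}$ and whose demands are uniform on at most two nonnegative values.*

1. *(ordering) $\Phi(Z)=\{3s-2s':s,s'\in Z,\ s\le s'\}$, using one period.*
2. *(window) $\mathrm{Win}_{l,u}(Z)=(Z\cap[l,u])-l$, using at most three periods. Here either $l\le u\le0$, or $l\le0$ and $u=\infty$.*
3. *(erosion) $\mathrm{Er}_e(Z)=\{I:[I-e,I]\subseteq Z\}$ for $e\ge1$, using $O(1+\log e)$ periods.*

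*If a sequence of these periods maps $Z$ to $Z'$, then the same sequence with all demands doubled maps $2Z$ to $2Z'$.*

*Proof.* For ordering, use a period with no costs and no demand. By (3), a state $I$ is in the new zero set exactly when $s=I+2x$ and $s'=I+3x$ lie in $Z$ for some $x\ge0$. Equivalently, $x=s'-s$ and $I=3s-2s'$.

All other periods have unit ordering cost 1, which forces $x=0$ in (3). Consider such a period with a deterministic demand $d\ge0$.

- With no other cost, it maps $Z$ to $Z+d$.
- With unit holding cost 1, it maps $Z$ to $\{I\in Z:I\le0\}+d$.
- With unit backlogging cost 1, it maps $Z$ to $\{I\in Z:I\ge0\}+d$.

For a finite window, apply these three maps in this order, with $d=-u$, $d=u-l$ and $d=0$. For $u=\infty$, apply the first with $d=-l$ and the third with $d=0$.

A period with demand uniform on $\{0,d\}$ and no state cost maps $Z$ to $Z\cap(Z+d)$. For erosion, let $j$ be maximal with $2^j-1\le e$, and use the values $d=1,2,\dots,2^{j-1},\,e-2^j+1$. Their subset sums are exactly $[0,e]$.

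Each single-period map above commutes with dilation by 2 when $d$ is doubled. This proves the last assertion. □

### 6.2 A set that doubles in size

For $k\ge1$, define

$$W_k=[0,2k]\cup[5k-1,8k-1].$$

**Proposition 6.2 (Doubling).** *For every $k\ge1$,*

$$\Phi(W_k)=[-16k+2,\,8k-1]\setminus\{-16k+3,\,-4k+1\}, \tag{7}$$

$$\mathrm{Win}_{-8k,\infty}\big(\mathrm{Er}_{6k-3}(\Phi(W_k))\big)=W_{2k}. \tag{8}$$

*Proof.* First consider a single interval $[l,l+\ell]$ with $\ell\ge1$. An order $x\in[0,\ell]$ leads into it under both yields exactly from the states $[l-2x,\,l+\ell-3x]$. For $x=0,\dots,\ell-1$, consecutive ones among these intervals overlap or are adjacent. The order $x=\ell$ contributes the single state $l-2\ell$. Hence

$$\Phi([l,l+\ell])=[l-2\ell,\,l+\ell]\setminus\{l-2\ell+1\}.$$

So pairs $s\le s'$ taken from the same component of $W_k$ contribute

$$[-4k,2k]\setminus\{-4k+1\}\quad\text{and}\quad[-k-1,8k-1]\setminus\{-k\}.$$

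Pairs taken from different components contribute

$$-16k+2+\{3i+2j:0\le i\le2k,\ 0\le j\le3k\}.$$

For even $i$, the sums $3i+2j$ are all the even numbers in $[0,12k]$. For odd $i$, they are all the odd numbers in $[3,12k-3]$. This contribution is therefore

$$[-16k+2,-4k+2]\setminus\{-16k+3,-4k+1\}.$$

The point $-k$ belongs to the first of the three sets. The points $-16k+3$ and $-4k+1$ belong to none. This proves (7).

Erosion by $6k-3$ removes the isolated point $-16k+2$ and leaves $[-10k+1,-4k]\cup[2k-1,8k-1]$. The window maps this set to $[0,4k]\cup[10k-1,16k-1]=W_{2k}$. □

**Proposition 6.3.** *For every $M\ge2$, an inventory program that is a trap with spacing 2 and radius $M$ can be built from the periods of Proposition 6.1 in time polynomial in $\log M$.*

*Proof.* Start from the zero set $\mathbb Z$ and apply the following operations. Each row is a direct enumeration.

| Operation | Resulting zero set |
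|---|---|
| $\mathrm{Win}_{-2,0}$ | $\{0,1,2\}$ |
| $\Phi$ | $\{-4\}\cup[-2,2]$ |
| $\Phi$ | $\{-16,-14,-12,-10\}\cup[-8,2]$ |
| $\mathrm{Win}_{-16,-7}$ | $\{0,2,4,6,8,9\}$ |
| $\Phi$ | $\{-18,-16\}\cup\{-12,-10,\dots,8\}\cup\{9\}$ |
| $\mathrm{Win}_{-18,-4}$ | $2(\{0,1\}\cup[3,7])$ |
| $\Phi$ | $2([-14,7]\setminus\{-13,-4\})$ |
| $\mathrm{Win}_{-14,0}$ | $2([0,2]\cup[4,7])=2W_1$ |

Now apply (8) repeatedly, with demands doubled, until the zero set is $2W_k$ with $12k-3\ge M$. This uses $O(\log^2M)$ periods. Apply $\Phi$ once more. By (7), the result is a trap with centre $2(1-4k)$, spacing 2 and radius $12k-3$. □

### 6.3 Replacing capacities by prices

*Proof of Theorem 3.2.* Given $\Psi$ with $n$ variables, let $G=2^{|\Psi|}$ and $\Gamma=8^nG$. Compute $\beta$, $\lambda_i$ and $M$ as in Section 4.2. Build the trap of Proposition 6.3, and attach the front end with $g=2$ and yields uniform on $\{2,3\}$. All demands are nonnegative. Let $T$ be the total number of periods, and put

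$$C=2n\beta^n,\qquad\Lambda=4^TGC+1.$$

Set the unit ordering cost to $\beta^i$ in each existential period $i$, and to $\Lambda$ in every other period of the front end. Multiply all costs in the trap by $\Lambda$.

If $\Psi$ is true, the policy of Proposition 4.3(1) pays at most $2\lambda_i\beta^i=2\beta^n$ in each existential period. It can then finish at no further cost. So the optimum is at most $C$.

Conversely, suppose some policy has expected cost at most $GC$. Every scenario has probability at least $4^{-T}$, so the policy never incurs a charge of $\Lambda$ or more. Hence it orders nothing in the non-existential periods of the front end, and it always ends the front end in the zero set of the trap.

Every history preceding an existential period $i$ has probability at least $4^{-n}$. The order placed after that history therefore satisfies

$$x_i\le4^nGC/\beta^i=2n4^nG\lambda_i\le2\Gamma\lambda_i .$$

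So the policy is moderate, and $\Psi$ is true by Proposition 4.3(2).

Thus a $G$-approximation of the optimum is at most $GC$ exactly when $\Psi$ is true. The instance is built in polynomial time, so $\nu\le|\Psi|^{1/\gamma}$ for a constant $\gamma>0$. It follows that $G\ge2^{\nu^\gamma}$. □

**Remark.** The policy used when $\Psi$ is true places only orders of polynomial length. The theorem therefore also holds with a sufficiently large finite bound on the orders, as Condition 1 requires.

## 7 An FPTAS for one magnitude per period

In this section we prove Theorem 3.3. The value functions need not be convex, so we first identify a weaker property that recursion (2) preserves.

### 7.1 The Exchange Invariant

**Definition 7.1.** *Let $w\ge L$. A function $\varphi$ on an interval is* $(L,w)$-convex *if*

$$\varphi(I+L)+\varphi(I'-L)\le\varphi(I)+\varphi(I')$$

*for all $I,I'$ in its domain with $I'-I\ge w$.*

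Convex functions are $(L,L)$-convex. The property is preserved by sums and by increasing $w$. Applying it $j\ge1$ times gives

$$\varphi(I+jL)+\varphi(I'-jL)\le\varphi(I)+\varphi(I')\quad\text{if }I'-I\ge w+2L(j-1). \tag{9}$$

**Theorem 7.2 (Exchange Invariant).** *In a program satisfying Conditions 1–3 with batch sizes $b_1,\dots,b_T$, the function $z_t$ is $(L,(T+2-t)L)$-convex for $t=1,\dots,T+1$.*

*Proof.* The claim holds for $z_{T+1}=0$. Suppose $z_{t+1}$ is $(L,w)$-convex. Then so is $v_t$, and we show that $z_t$ is $(L,w+L)$-convex.

Write $a=a_t$ and $b=b_t$. Take states $I,I'$ with $\Delta=I'-I\ge w+L\ge2L$, and let $x,x'$ be optimal actions at these states. For an integer $k$ to be chosen, consider the pairs

$$(I+L,\ x+kL/b)\qquad\text{and}\qquad(I'-L,\ x'-kL/b). \tag{10}$$

They are integral because $b$ divides $L$.

Put $\kappa=b(x'-x)/\Delta$. For an integer $i$, let $F_i(I,x)=iI+bx$. Then

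$$F_i(I',x')-F_i(I,x)=(i+\kappa)\Delta .$$

Passing to (10) adds $(i+k)L$ to the value of $F_i$ at the first pair, and subtracts the same amount at the second. Define $\omega(i)=w$ for $i\in\{a,-a\}$, and $\omega(i)=L$ otherwise.

*Choice of $k$.* We find an integer $k$ such that, for every $i$ with $i+k\ne0$,

$$i+\kappa\text{ has the sign of }i+k,\qquad|i+\kappa|\,\Delta\ge\omega(i)+2L(|i+k|-1). \tag{11}$$

Let $k_0=\lfloor\kappa\rfloor$ and $\theta=\kappa-k_0$. Since $a$ and $-a$ have the same parity, at most one of $-k_0$ and $-k_0-1$ lies in $\{a,-a\}$. Therefore

$$\omega(-k_0)+\omega(-k_0-1)\le w+L\le\Delta .$$

It follows that $(1-\theta)\Delta\ge\omega(-k_0-1)$ or $\theta\Delta\ge\omega(-k_0)$.

In the first case, take $k=k_0$ and write $j=i+k$, so that $i+\kappa=j+\theta$. The sign condition holds because $0\le\theta<1$. For the inequality there are three possibilities.

- If $j\ge1$, then $(j+\theta)\Delta\ge j\Delta\ge w+2L(j-1)$.
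- If $j=-1$, it is the inequality defining this case.
- If $j\le-2$, then $|j+\theta|\Delta=(|j|-1)\Delta+(1-\theta)\Delta\ge(w+L)+2L(|j|-2)+L=w+2L(|j|-1)$.

In the second case $\theta>0$, and we take $k=k_0+1$. Now $-(i+\kappa)=-j+(1-\theta)$, where again $j=i+k$. The same three computations apply with $-j$ and $1-\theta$ in place of $j$ and $\theta$. This proves (11).

*Feasibility and action costs.* Since $\omega(i)\ge L$, condition (11) gives $|i+\kappa|\Delta\ge|i+k|L$. Thus, for every $i$, the two new values of $F_i$ lie between the two old values and have the same sum. The forms $F_0$, $F_b$ and $F_{-b}$ are $b$ times $x$, $x+I$ and $x-I$, respectively. The new states also lie between $I$ and $I'$. By Condition 1, both pairs in (10) are feasible. By convexity of $c_t$, their total action cost is at most $c_t(x)+c_t(x')$.

*Future costs.* Fix an outcome $(y,d)$ of $(Y_t,D_t)$. If $y=b$, the next state is $F_a-d$. If $y=-b$, it is $-F_{-a}-d$. In both cases the two next states either stay fixed, or each moves toward the other by $jL$ for some $j\ge1$. In the latter event, (11) says that their original distance is at least $w+2L(j-1)$.

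If $y=0$, the next states stay fixed when $a=0$. Otherwise each moves toward the other by $|a|L$, from a distance of $|a|\Delta\ge w+2L(|a|-1)$.

In every case, (9) shows that the sum of the two values of $v_t$ does not increase. Taking expectations and adding the action costs, we obtain $z_t(I+L)+z_t(I'-L)\le z_t(I)+z_t(I')$. □

From now on, let $w=(T+1)L$.

**Corollary 7.3.** *Every $v_t$ is convex along each residue class modulo $w$.*

*Proof.* By Theorem 7.2, $v_t$ is $(L,w)$-convex. Let $I$ and $I+2w$ be in its domain. For $0\le j<w/L$, Definition 7.1 gives

$$v_t(I+(j+1)L)-v_t(I+jL)\le v_t(I+w+(j+1)L)-v_t(I+w+jL).$$

Summing over $j$ gives $v_t(I+w)-v_t(I)\le v_t(I+2w)-v_t(I+w)$. □

### 7.2 Approximation from an inexact oracle

The algorithm sees $v_t$ only through an approximation that need not be convex on any residue class. The next proposition, a variant of the results in [Hal15], shows that this is enough.

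**Proposition 7.4.** *Let $\varphi\ge0$ be convex on $[0,N]$, with all positive values between $1/U$ and $U$, where $U\ge2$. Let $\bar\varphi$ be a $\rho$-approximation of $\varphi$ with $\rho\le2$, and let $R\ge16$ be an integer. A step function that is a $\rho(1+32/R)$-approximation of $\varphi$ can be constructed with $O(R\log U\log(N+2))$ pieces, queries to $\bar\varphi$ and arithmetic operations.*

*Proof.* We process dyadic blocks $[i,i+\ell-1]$, where $\ell$ is a power of two dividing $i$. Start with the smallest such block containing $[0,N]$, and discard blocks that miss the domain.

- If $\ell=1$, accept the block with value $\bar\varphi(i)$.
- If $\ell>1$, both points $i\pm R\ell$ lie in $[0,N]$, and both satisfy $\bar\varphi(i\pm R\ell)\le4\bar\varphi(i)$, accept the block with value $(1+8/R)\bar\varphi(i)$.
- Otherwise, split the block in half.

For a block accepted by the second rule, $\varphi(i\pm R\ell)\le8\varphi(i)$. Convexity then gives $|\varphi(j)-\varphi(i)|\le(8/R)\varphi(i)$ for every $j$ in the block. The assigned value is thus at least $\varphi(j)$, and at most

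$$\rho\,\frac{1+8/R}{1-8/R}\,\varphi(j)\le\rho(1+32/R)\varphi(j).$$

We next count the split blocks of a fixed length $\ell$. At most $2R$ are split because $i-R\ell$ or $i+R\ell$ is outside the domain. Every other split block satisfies $\varphi(i+R\ell)>2\varphi(i)$ or $\varphi(i-R\ell)>2\varphi(i)$.

Consider the blocks of the first kind whose left endpoints $i_1<i_2<\cdots$ lie in one residue class modulo $R\ell$. By convexity, $\varphi$ is nondecreasing from $i_1+R\ell$ onward. Hence

$$\varphi(i_{j+1}+R\ell)>2\varphi(i_{j+1})\ge2\varphi(i_j+R\ell)>0,$$

so there are $O(\log U)$ such blocks. Left endpoints fall into $R$ residue classes, and the second kind is symmetric. Summing over the $O(\log(N+2))$ lengths proves the bound. □

### 7.3 The algorithm

**Algorithm 1: FPTAS for convex DP with batch sizes.**

1. Set $R=\lceil64T/\epsilon\rceil$, $K=1+32/R$ and $\bar z_{T+1}=0$.
2. For $t=T$ down to 1:
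   - Build $\tilde c_t$ by applying Proposition 7.4 to $c_t$, with an exact oracle.
   - Build $\tilde v_t$ by applying Proposition 7.4 to $v_t$ on each residue class modulo $w$, with oracle $h_t+\bar z_{t+1}$.
   - Define $\bar z_t(I)=\min_{x\in\mathcal A_t(I)}\{\tilde c_t(x)+E\,\tilde v_t(a_tI+Y_tx-D_t)\}$, to be evaluated on demand.
3. Return $\bar z_1(I_1)$.

*Proof of Theorem 3.3.* We first prove correctness. We have $K^T\le e^{\epsilon/2}\le1+\epsilon\le2$. Suppose $\bar z_{t+1}$ is a $K^{T-t}$-approximation of $z_{t+1}$. By Corollary 7.3 and Proposition 7.4, $\tilde v_t$ is a $K^{T-t+1}$-approximation of $v_t$. Also, $\tilde c_t$ is a $K$-approximation of $c_t$. Hence $\bar z_t$ is a $K^{T-t+1}$-approximation of $z_t$. By induction, the output is a $(1+\epsilon)$-approximation.

We turn to the running time, writing "poly" for $\operatorname{poly}(\nu,1/\epsilon)$. Let $Q$ be the product of the denominators of all input probabilities. Each value of $v_t$ is a multiple of $1/Q$, so Proposition 7.4 applies with $\log U$ polynomial in $\nu$. All computed values have denominators dividing $QR^T$, and so have polynomial length. Each application of Proposition 7.4 uses poly pieces and queries. Each period therefore needs $w\cdot$poly evaluations of $\bar z_{t+1}$.

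To evaluate $\bar z_t(I)$, split the actions into residue classes modulo $w$. Within one class, each argument of $\tilde v_t$ is monotone in $x$ and stays in one residue class. So the objective is a step function of $x$ with poly pieces, and it can be minimized by listing its breakpoints. One evaluation takes time $w\cdot$poly. The total is $L^2\cdot$poly.

Now suppose that $Y_t$ has only one nonzero value $y\in\{b_t,-b_t\}$. The outcomes with yield zero contribute a term that does not depend on $x$ and takes poly time to evaluate. The remaining outcomes contribute $u(a_tI+yx)$, where

$$u(s)=\sum_d\Pr[Y_t=y,\,D_t=d]\ \tilde v_t(s-d).$$

The function $u$ is defined on the interval where all its terms are defined. It has poly pieces on each residue class modulo $w$, and all of them can be listed in time $w\cdot$poly.

For each piece of $\tilde c_t$, we must minimize $u(s)$ over the integers $s$ in an interval that satisfy $s\equiv a_tI\pmod{b_t}$. Write $s=iw+r$ with $0\le r<w$. Since $b_t$ divides $w$, the congruence depends only on $r$. An interval of values of $s$ is a union of at most three rectangles of the form $r_1\le r\le r_2$, $i_1\le i\le i_2$. A piece of $u$ has a fixed $r$ and a range $i'\le i\le i''$. It meets such a rectangle exactly when

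$$r_1\le r\le r_2,\qquad i'\le i_2,\qquad i''\ge i_1 .$$

Store each piece as the point $(r,i',i'')$, weighted by its value, using one range tree for each value of $r\bmod b_t$. Since $\log w$ is polynomial in $\nu$, (F4) gives preprocessing time $w\cdot$poly and evaluation time poly. If $Y_t$ is identically zero, evaluation takes poly time without any preprocessing. The total is $L\cdot$poly, and the bound in terms of $B$ follows from (F3). □

## 8 Extension: random state coefficients

The convex model of [HKL+08] allows the coefficient of the state to be random. Once larger yields are admitted, this freedom alone causes hardness. So Theorem 3.3 does not extend to random $a_t$, unless P = PSPACE.

**Theorem 8.1.** *Suppose $a_t$ may be a random variable with values in $\{0,1\}$, revealed after the action is chosen. Then deciding whether $z_1(I_1)=0$ is PSPACE-hard, even if every yield is deterministic and belongs to $\{1,3,12\}$.*

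*Proof.* By (3), a single period can translate the zero set or intersect it with an interval. For a finite zero set $Z$, a single period can also perform each of the following maps.

- $Z\mapsto Z+\{0,b\}$, using yield $b$ and action set $[-1,0]$.
- $Z\mapsto Z-Z$, using yield 1, an action interval containing $Z$, and $a_t$ uniform on $\{0,1\}$. The possible next states are $x$ and $I+x$.
- $Z\mapsto\{I:I+\{0,1,3,4\}\subseteq Z\}$, using action set $\{0\}$ and demand uniform on $\{0,-1,-3,-4\}$.

First obtain $\{0\}$, and from it $\{0,12\}$. Now suppose the zero set is $\{0,\ell\}$ with $\ell\ge12$. Add $\{0,1\}$ and intersect with $[0,\ell]$ to get $\{0,1,\ell\}$. Add $\{0,3\}$ and intersect with $[3,\ell+3]$ to get $\{3,4,\ell,\ell+3\}$. The second map turns this into

$$\big(-\ell+\{0,1,3,4\}\big)\ \cup\ \{-3,-1,0,1,3\}\ \cup\ \big(\ell-4+\{0,1,3,4\}\big).$$

The three groups are more than 4 apart, and the middle one contains no translate of $\{0,1,3,4\}$. So the third map gives $\{-\ell,\ell-4\}$, which we translate to $\{0,2\ell-4\}$.

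Each such round doubles $\ell-4$. After $O(\log M)$ rounds we have $\ell>M$. A period with yield 1 and action set $[2-\ell,0]$ then produces the zero set $[0,2\ell-2]\setminus\{\ell-1\}$. This is a trap with spacing 1 and radius $M$. We attach the front end with yield 1 and finish as in the proof of Theorem 3.1. □

## 9 Concluding remarks and future research

For deterministic state coefficients and a fixed finite family of yield supports, the convex framework of [HKL+08] extends exactly as far as one nonzero yield magnitude per period, unless P = PSPACE. Losing convexity of the value function is thus not in itself an obstacle to an FPTAS. The obstacle is that two magnitudes in one period can enlarge a rounding defect geometrically over time.

Two questions remain open. First, the proof of Theorem 3.4 uses deliveries that may fail, that is, yields in $\{0,b_t\}$. We do not know whether deterministic batch sizes allow a running time polynomial in $B$. Second, Theorem 3.2 treats one i.i.d. yield distribution. It would be interesting to classify all i.i.d. yields that are independent of demand, starting with the uniform distribution on $\{1,2\}$.

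## Appendix

### A Proof for Section 4

*Proof of Proposition 4.2.* Convert the circuit to NAND gates. Introduce a 0/1 variable for each input and each gate output, and one 0/1 slack variable per gate. Let $u_0,\dots,u_{k-1}$ be the input variables, and let $u$ be the vector of all variables.

For bits $y_1,y_2,y$, the equation $y_1+y_2+2y+s=3$ has a solution $s\in\{0,1\}$ exactly when $y=\mathrm{NAND}(y_1,y_2)$. Write one such equation for each gate, and one more equation that sets the output to 1. Number these equations as $\ell_e(u)=\rho_e$ for $e=0,1,\dots$. All coefficients are nonnegative, and both sides of each equation always lie in $[0,5]$.

For $N\in[0,2^k-1]$, consider the single equation

$$\sum_{i<k}2^iu_i+2^k\sum_e8^e\ell_e(u)=N+2^k\sum_e8^e\rho_e .$$

By uniqueness of mixed-radix expansions, it holds exactly when the inputs are the binary digits of $N$ and every equation $\ell_e(u)=\rho_e$ holds. It therefore has a 0/1 solution exactly when $N\in\mathcal B$. Take the $\alpha_j$ to be the coefficients of the variables on the left, and take $\tau=2^k\sum_e8^e\rho_e$. □
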